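# The Tradeoff Between Rounds and Bits in Anytime-Feasible Convex Coordination

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how much agents must disclose, and how often, to solve a separable convex program whose private inequality constraints must never be violated. The variables lie in the unit box and obey public linear equations. The costs and inequality constraints are convex and 1-Lipschitz, each inequality involves at most $d$ variables, and a feasible point satisfying all inequalities with margin $\sigma$ is known. The holders of the functions send bits to a coordinator, whose computations and replies are free. For fixed $d\ge3$ and an at least polylogarithmic budget of $Q$ bits per holder, we show that reaching cost error $\varepsilon$ per agent on networks of arbitrary size takes $1+(\sigma\varepsilon)^{-1}Q^{-2/(d-2)}$ rounds, up to factors polylogarithmic in $1/(\sigma\varepsilon)$. For constraints with $\alpha$-Hölder gradients, $(\sigma\varepsilon)^{-1}$ becomes $(\sigma\varepsilon)^{-1/(1+\alpha)}$. For $d\le2$, polylogarithmically many rounds and bits suffice. The upper bounds are attained by a deterministic algorithm whose iterates are all feasible. The lower bound assumes no oracle model: it covers every randomized protocol, with arbitrary messages from holders who know their functions completely.**

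## I. Introduction

Agents that share resources, power lines or physical space are coupled by constraints that only a few of them know. A coordination algorithm has to extract enough of this knowledge to optimize the network, and when its iterates are applied to the system they must remain feasible. Niederländer and Cortés [1] designed saddle-point dynamics for such problems that respect the inequality constraints at all times and give each agent only its own component of the solution. They left the convergence rate open. We ask for the best rate that any coordination scheme can achieve, uniformly in the size of the network, once messages are counted in bits.

*Literature Review.* The sequel [2] obtains exponential convergence under stronger convexity and regularity assumptions. Coordination through partial descriptions of private feasible sets goes back to Dantzig and Wolfe [3], and Weitzman [4] uses outer approximations, as we do. For nonsmooth consensus problems, the methods in [5], [6] need $O(1/\varepsilon)$ rounds, with network-dependent constants. For $m$ constraints with tolerance $\delta$, multiplicative weights [7] take on the order of $\delta^{-2}\log m$ rounds. At the other extreme, a convex set in $\mathbb R^d$ can be disclosed in one round through $O(\delta^{-(d-1)/2})$ halfspaces [8].

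The closest works are [9] and [10]. They minimize sums of low-dimensional convex functions by passing to private convex sets joined by linear equations, and they need only polylogarithmically many oracle calls or bits per function on average. They give no bound on rounds that is independent of the network size. Lower bounds on total communication appear in [10], [11], [12]. Tradeoffs with rounds are known for linear programs of small total dimension [13] and for combinatorial allocation [14]. We know of no earlier matching bounds on rounds and bits for networks of low-dimensional convex constraints.

*Statement of Contributions.* We consider Lipschitz convex programs on the unit box with public equations, a known Slater point, and private inequalities on at most $d$ variables each. Only the bits sent to a coordinator are counted. For fixed $d\ge3$, Theorem 3.1 gives the tradeoff between rounds and bits up to logarithmic factors, for nonsmooth and for Hölder-smooth constraints. It has three consequences in the nonsmooth case, all up to logarithms and with $\delta=\sigma\varepsilon$:

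- With one bit per holder per round, the optimal number of rounds is $\delta^{-(1-2/d)}$.
- Every holder can be limited to polylogarithmically many bits in total, and the price is $\delta^{-1}$ rounds.
- With polylogarithmically many rounds, the optimal budget is $\delta^{-(d-2)/2}$ bits. This saves just one dimension over disclosing the sets outright.

For pairwise constraints, hence on triangle-free graphs in the model of [1], both resources are polylogarithmic. The sharp lower bound uses very large networks. Networks of polynomial size give the same exponents.

Several ingredients are borrowed. The map $(x,y)\mapsto x+y$ in Lemma 4.1 is Dudley's device [8], and updating only when a volume has grown is as in [15]. The hard instances combine pointer chasing [16], polynomial designs [17], secret sharing from random codes [18] and local codeword polytopes [19]. We pass from queries to arbitrary messages through the lifting theorem of [20].

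## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\partial g$ for the subdifferential. The letter $K$ denotes a positive constant that depends only on $d$ and may change between occurrences.

### A. Convex Analysis

We use three standard facts.

(F1) If $\psi$ is convex and 2-Lipschitz, its Moreau envelope $\psi^\rho(z)=\min_{z'}\{\psi(z')+\|z-z'\|^2/(2\rho)\}$ is convex and 2-Lipschitz, has a $1/\rho$-Lipschitz gradient, and satisfies $\psi-2\rho\le\psi^\rho\le\psi$.

(F2) For $0<\gamma\le1$, any subset of the unit ball of a $p$-dimensional normed space contains a $\gamma$-net of itself with at most $(3/\gamma)^p$ points.

(F3) If $Z$ is the unit ball of a norm and $w\notin\operatorname{int}Z$, then $\operatorname{vol}(Z+[-w,w])\ge2\operatorname{vol}Z$. Indeed, every chord parallel to $w$ at least doubles in length.

### B. Communication and Queries

An algorithm reads a string in *batches* if it names all positions of a batch before seeing any of them. The next result is the round-preserving randomized lifting theorem of [20, Section 5], specialized to the inner product.

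**Theorem 2.1** (Lifting). *There is an absolute constant $c_0\ge1$ with the following property. Let $\bar n\ge2$ and $\beta\ge c_0\log_2\bar n$. Two parties hold $X,Y\in(\{0,1\}^\beta)^{\bar n}$, and $z_i=\langle X_i,Y_i\rangle \bmod 2$. Suppose a protocol exchanges at most $M$ messages of total length at most $C\le2\beta\bar n$. Then some randomized algorithm reads at most $c_0(C/\beta+1)$ bits of $z$, in at most $M$ batches, and outputs a transcript. For every $z$, its output is within total variation distance $1/10$ of the protocol's transcript on a uniform pair $(X,Y)$ consistent with $z$.*

## III. Problem Statement

Agent $i\in\{1,\dots,n\}$ controls $x_i\in[0,1]$. With $\mathcal P=\{x\in[0,1]^n\mid Ax=b\}$, the network problem is

$$f^*=\min\Big\{f(x)=\sum_{i=1}^n f_i(x_i)\ \Big|\ x\in\mathcal P,\ \ g_k(x_{\mathcal U_k})\le0,\ k=1,\dots,m\Big\}.\tag{1}$$

Fix $d\ge2$, $\alpha\in[0,1]$ and $\sigma,\varepsilon\in(0,1/4]$. We assume the following.

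(A1) The functions $f_i:\mathbb R\to\mathbb R$ and $g_k:\mathbb R^{\mathcal U_k}\to\mathbb R$ are convex and 1-Lipschitz, and $|\mathcal U_k|\le d$.

(A2) If $\alpha>0$, each $g_k$ is differentiable and $\|\nabla g_k(z)-\nabla g_k(z')\|\le\|z-z'\|^\alpha$. If $\alpha=0$, nothing more is required.

(A3) A point $x^0\in\mathcal P$ with $g_k(x^0_{\mathcal U_k})\le-\sigma$ for all $k$ is given.

In [1], each $\mathcal U_k$ is a clique of the communication graph, so $d$ can be taken to be the clique number. An *$\varepsilon$-solution* is a feasible $x$ with $f(x)\le f^*+\varepsilon n$. We abbreviate

$$\delta=\sigma\varepsilon,\qquad \rho=\delta^{1/(1+\alpha)},\qquad L=\ln(1/\delta).$$

The data $A,b,\mathcal U_k,x^0$ are public. Each $f_i$ and each $g_k$ has a *holder*, who knows it completely. A *protocol* runs for $T\ge1$ rounds. In each round every holder sends a possibly empty bit string to a coordinator. The string may depend on the holder's function, the public data, shared randomness and all messages of earlier rounds. The coordinator then announces a point. Computation is unrestricted, and the coordinator's messages are free.

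A protocol *solves* (1) if, on every instance of every size, its last point is an $\varepsilon$-solution with probability at least $1/2$. It is *anytime feasible* if all announced points are feasible. The notation $\widetilde\Theta$ hides factors between $1/(KL^K)$ and $KL^K$.

**Theorem 3.1** (Optimal tradeoff). *Assume (A1)–(A3).*

- *(i) If $d=2$, then $KL^2$ rounds and $KL^5$ bits per holder suffice to solve (1).*
- *(ii) If $d\ge3$ and each holder may send $Q\ge KL^{d+3}$ bits in total, the least number of rounds needed to solve (1) is*
$$\widetilde\Theta\big(1+\rho^{-1}Q^{-2/(d-2)}\big).$$
- *(iii) If $d\ge3$ and each holder may send $B\ge1$ bits per round, it is*
$$\widetilde\Theta\big(1+\rho^{-(1-2/d)}B^{-2/d}\big).$$

*All upper bounds are attained by deterministic, anytime-feasible protocols.*

Sections IV and V prove the upper bounds, and Section VI proves the lower bounds.

## IV. Coarse Characterization of a Constraint

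In this section we show that few halfspaces describe a constraint up to a large dilation about an interior point. The following estimate is the source of the exponent $d-2$.

**Lemma 4.1** (Packing). *Let $x_k,y_k\in\mathbb R^d$, $k=1,\dots,N$, satisfy $\|x_k\|\le R_x$, $\|y_k\|\le R_y$ and*

$$\langle x_k,y_k\rangle=1,\qquad \langle x_k,y_l\rangle\le1\ \text{ for all }k,l,\qquad \langle x_k,y_l\rangle\le\tfrac12\ \text{ for }l<k.$$

*With $M=R_xR_y$, one has $N\le KM^{(d-2)/2}\ln^2(2M)$.*

*Proof.* Group the indices by the dyadic ranges of $\|x_k\|/R_x$ and $\|y_k\|/R_y$. Since $\|x_k\|\|y_k\|\ge1$, there are at most $K\ln^2(2M)$ groups. Within one group, multiply the $x_k$ and divide the $y_k$ by a common factor, so that all norms lie in $(R/2,R]$ with $1\le R^2\le M$.

Consider the parallelograms $S_k=\{\lambda x_k+\nu y_k\mid 1\le\lambda,\nu\le1.1\}$. For $l<k$ and coefficients in this range,

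$$\langle\lambda x_k-\lambda'x_l,\ \nu y_k-\nu'y_l\rangle\ge2-1.21\cdot\tfrac32>\tfrac16 .$$

Since $\|a+a'\|^2\ge4\langle a,a'\rangle$, the sets $S_k$ and $S_l$ are more than $1/2$ apart. Their $1/4$-neighborhoods are therefore disjoint, and they lie in the ball of radius $3R$.

If $R\le4$, the group thus has at most $K$ members. If $R>4$, the area of $S_k$ is $0.01(\|x_k\|^2\|y_k\|^2-1)^{1/2}\ge R^2/K$, so each neighborhood has volume at least $R^2/K$. The group then has at most $KR^{d-2}$ members. ∎

Fix one function $g:\mathbb R^d\to\mathbb R$ satisfying (A1)–(A2), in coordinates where $g(0)\le-\sigma$, and let $D=[-2,2]^d$. If $g\le0$ on $D$, its holder can remain silent, so we assume otherwise. Let $\mathcal A$ consist of the affine functions

$$\ell(z)=-g(w)-\langle p,z-w\rangle,\qquad w\in D,\ p\in\partial g(w).$$

This set is compact and its coefficients are bounded by $K$. Each $\ell\in\mathcal A$ satisfies $\ell\ge-g$, and $\min_{\ell\in\mathcal A}\ell=-g$ on $D$.

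**Proposition 4.2** (Coarse list). *Let $\Lambda\ge4$ and let $\bar z\in D$ satisfy $g(\bar z)\le-\delta/8$. There is $\mathcal A'\subset\mathcal A$ with*

$$|\mathcal A'|\le KL^3\big(1+(\Lambda\rho)^{-1}\big)^{(d-2)/2}$$

*such that every $z\in D$ with $\ell(z)\ge-\ell(\bar z)$ for all $\ell\in\mathcal A'$ satisfies $\ell(z)\ge-\Lambda\ell(\bar z)$ for all $\ell\in\mathcal A$.*

*Proof.* Put $y_\ell=p/\ell(\bar z)$, so that $\ell(\bar z+x)=\ell(\bar z)(1-\langle x,y_\ell\rangle)$. We select functions greedily. Suppose some $x\in D-\bar z$ has $\langle x,y_\ell\rangle\le2$ for all selected $\ell$, but $\max_{\mathcal A}\langle x,y_\ell\rangle>\Lambda$. Scale $x$ down until this maximum equals $\Lambda$, and select a maximizer.

When no such $x$ is left, the conclusion holds. The successive pairs $(x_k,y_k/\Lambda)$ satisfy the inner-product conditions of Lemma 4.1, and it remains to count them.

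The numbers $s_k=\ell_k(\bar z)$ lie in $[\delta/8,K]$, so they fall into at most $KL$ ranges $(s/2,s]$. Fix one range, take $G\in\partial g(\bar z)$, and put $\theta=2s^{\alpha/(1+\alpha)}$. We claim that

$$\|p_k-G\|\le\theta .$$

For $\alpha=0$ this follows from (A1). For $\alpha>0$, the function $g+\ell_k$ is nonnegative, is at most $s$ at $\bar z$, and has gradient $G-p_k$ there. A step of length $t$ against that gradient gives $0\le s-t\|G-p_k\|+t^{1+\alpha}$. Now take $t=s^{1/(1+\alpha)}$.

Let $\Theta$ multiply the direction of $G$ by $\theta/(\theta+\|G\|)$ and fix its orthogonal complement. Replacing $(x_k,y_k)$ by $(\Theta^{-1}x_k,\Theta y_k)$ preserves the inner products. We have $\|\Theta p_k\|\le2\theta$. Also $\langle p_k,x_k\rangle=\Lambda s_k$, so $|\langle G,x_k\rangle|\le\Lambda s+\theta\|x_k\|$. Hence

$$\|\Theta^{-1}x_k\|\le\|x_k\|+\frac{|\langle G,x_k\rangle|}{\theta}\le8\sqrt d+\frac{\Lambda s}{\theta},\qquad \frac{\|\Theta y_k\|}{\Lambda}\le\frac{4\theta}{\Lambda s}.$$

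The product of these bounds is at most $K(1+(\Lambda\rho)^{-1})$. Apply Lemma 4.1 and sum over the ranges. ∎

## V. Anytime-Feasible Coordination

The coordinator will propose points that may violate the true constraints, and the network will move to a weighted average of the proposals. We first show how a single holder keeps this average feasible, whatever is proposed.

### A. Disclosure Rule

Fix $\Lambda\ge4$. Let $J=\lceil K_1L\rceil$, where $K_1$ is large and depends only on $d$, and set

$$\gamma=\frac1{12J},\qquad \eta=\frac{\gamma}{8\Lambda},\qquad W_t=(1+\eta)^t .$$

Let $T$ be the first $t$ with $W_t\ge2/\varepsilon$. Then $T\le K\Lambda L^2$ and $W_T\le4/\varepsilon$. Proposals $z_t\in D$ are averaged by

$$\bar z_0=0,\qquad W_t\bar z_t=W_{t-1}\bar z_{t-1}+\eta W_{t-1}z_t.\tag{2}$$

Let $\mathcal A^+$ be $\mathcal A$ together with the functions $2\pm z_j$, $j=1,\dots,d$. Write $\ell[\cdot]$ for the linear form on $\mathbb R^{1+d}$ with $\ell[(1,z)]=\ell(z)$. Define

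$$u_t=W_t(1,\bar z_t),\qquad \|v\|_t=\max_{\ell\in\mathcal A^+}\frac{|\ell[v]|}{\ell[u_t]} .$$

The proof below shows that the denominators are positive.

To *post* $\ell$ means to send an inequality $\tilde\ell\ge0$, where $\tilde\ell$ is a rounding of $\ell$ with $\ell\le\tilde\ell\le\ell+\gamma\delta/8$ on $D$. This takes at most $KL$ bits. Posted inequalities hold on $\{z\in D\mid g(z)\le0\}$. Having seen $\bar z_t$, the holder acts as follows.

(R1) If $t$ is a multiple of $\lfloor1/(2\eta)\rfloor$, post the list of Proposition 4.2 at $\bar z_t$.

(R2) Call $t$ a *refresh time* if $t=0$, or if $\|u_t-u_s\|_s>1$ for the preceding refresh time $s$. At such a time, post at most $(3/\gamma)^{d+1}$ members of $\mathcal A^+$ whose forms $\ell[\cdot]/\ell[u_t]$ are a $\gamma$-net of all these forms, in the norm dual to $\|\cdot\|_t$.

The net in (R2) exists by (F2).

**Proposition 5.1** (Invariance). *Suppose each $z_t\in D$ satisfies all inequalities posted before it is chosen. Then $g(\bar z_t)\le-\delta/8$ for all $t\le T$, and there are at most $J$ refresh times.*

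*Proof.* We show by induction on $t$ that there are at most $J$ refresh times up to $t$, and that

$$\ell[u_t]\ge(1-3\gamma)\,\ell[u_s]\qquad\text{for all }\ell\in\mathcal A^+,\tag{3}$$

where $s$ is the last refresh time before $t$. Since $(1-3\gamma)^J\ge1/2$, these statements imply

$$\ell[u_t]\ge\tfrac12\ell[u_{s'}]\qquad\text{for every refresh time }s'\le t.\tag{4}$$

Taking $s'=0$ gives $\ell[u_t]\ge\sigma/2$ and $\ell(\bar z_t)\ge\delta/8$. This proves the claim about $g$ and shows that the rules are well defined. Assume now that the statements hold up to time $t-1$.

*Earlier steps.* The vector $v=u_{t-1}-u_s$ has $\|v\|_s\le1$. It is a nonnegative combination, of total weight at most $4/\varepsilon$, of vectors $(1,z_{t'})$ with $t'>s$. Every $\ell$ posted under (R2) at time $s$ therefore satisfies $\ell[v]\ge-\gamma\sigma/2\ge-\gamma\ell[u_s]$. The net property then gives

$$\ell[v]\ge-2\gamma\,\ell[u_s]\qquad\text{for all }\ell\in\mathcal A^+ .$$

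*The last step.* Let $e\le t-1$ be the latest time at which (R1) applied, so that $W_{t-1}\le2W_e$. Each $\ell$ posted then satisfies $\ell(z_t)\ge-\gamma\delta/8\ge-\ell(\bar z_e)$. By Proposition 4.2, $\ell(z_t)\ge-\Lambda\ell(\bar z_e)$ for all $\ell\in\mathcal A$. The functions $2\pm z_j$ satisfy this trivially.

Let $s'$ be the last refresh time not after $e$. By (R2) and (4), $\ell[u_e]\le2\ell[u_{s'}]\le4\ell[u_s]$. Consequently,

$$\eta W_{t-1}\ell(z_t)\ge-2\eta\Lambda\,\ell[u_e]\ge-\gamma\,\ell[u_s].$$

Adding the two estimates proves (3).

*Number of refreshes.* Suppose $t$ is a refresh time, and let $Z_t$ be the unit ball of $\|\cdot\|_t$. By (3), $w=u_t-(1-3\gamma)u_s$ has $\ell[w]\ge0$ for all $\ell\in\mathcal A^+$. Therefore

$$Z_t\supset(1-3\gamma)Z_s+[-w,w].$$

Some $\ell$ has $|\ell[u_t-u_s]|>\ell[u_s]$, and by (3) the quantity inside the absolute value is positive. Hence $\|w\|_s>1$. For $J\ge d+1$, (F3) gives

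$$\operatorname{vol}Z_t\ge2(1-3\gamma)^{d+1}\operatorname{vol}Z_s\ge\tfrac32\operatorname{vol}Z_s .$$

The set $Z_0$ contains a Euclidean ball of radius $\sigma/K$. Because of the functions $2\pm z_j$, the set $Z_t$ lies in a ball of radius $K/\varepsilon$. These constants do not depend on $K_1$. So there are at most $KL\le J$ refresh times if $K_1$ is large enough. ∎

### B. Coordination Algorithm

We treat the costs as constraints on two variables. Introduce $r_i\in[-1,1]$ and require

$$\tfrac12\big(f_i(x_i)-f_i(x_i^0)-r_i\big)\le0 .$$

The holder of $f_i$ applies the disclosure rule to this function, with $d=2$ and $\alpha=0$, in the coordinates $(x_i-x_i^0,\,r_i-1)$. The holder of $g_k$ applies it in the coordinates $x_{\mathcal U_k}-x^0_{\mathcal U_k}$, padded with zeros to dimension $d$. All holders use the same $J$ and $\eta$.

In round $t$, the coordinator solves the linear program

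$$\min\Big\{\sum_{i=1}^n r_i\ \Big|\ x\in\mathcal P,\ r\in[-1,1]^n,\ \text{all posted inequalities}\Big\}.\tag{5}$$

It averages the solutions as in (2), starting from $(\bar x_0,\bar r_0)=(x^0,\mathbb 1_n)$, and announces $(\bar x_t,\bar r_t)$.

**Theorem 5.2** (Convergence). *Assume (A1)–(A3) and let $\Lambda\ge4$. For $t\le T$, the point $\bar x_t$ is feasible for (1) and*

$$f(\bar x_t)-f^*\le2n(1+\eta)^{-t}.$$

*An $\varepsilon$-solution is reached in $T\le K\Lambda L^2$ rounds, and no holder sends more than $KL^{d+3}(1+(\Lambda\rho)^{-1})^{(d-2)/2}$ bits.*

*Proof.* Let $x^*$ solve (1) and put $r_i^*=f_i(x_i^*)-f_i(x_i^0)\in[-1,1]$. The pair $(x^*,r^*)$ is always feasible for (5), so (5) has a solution with value at most $f^*-f(x^0)$.

By convexity $\bar x_t\in\mathcal P$. By Proposition 5.1 it satisfies the inequalities of (1), and

$$f(\bar x_t)-f(x^0)\le\sum_i\bar r_{t,i}\le\frac n{W_t}+\Big(1-\frac1{W_t}\Big)\big(f^*-f(x^0)\big).$$

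Since $f(x^0)-f^*\le n$, the error bound follows.

Each of (R1) and (R2) applies at most $KL$ times. One application of (R1) costs at most $KL^4(1+(\Lambda\rho)^{-1})^{(d-2)/2}$ bits, and one application of (R2) costs at most $KL^{d+2}$ bits. ∎

*Proof of the upper bounds in Theorem 3.1.* For (i), take $\Lambda=4$. For (ii), take $\Lambda=4+\rho^{-1}\big(Q/(KL^{d+3})\big)^{-2/(d-2)}$ with $K$ large enough.

For (iii), take $\Lambda=4+\rho^{-(1-2/d)}B^{-2/d}$, so that $(\Lambda\rho)^{-(d-2)/2}\le B\Lambda$. Spread each round over enough shorter rounds to carry its messages, keeping the announced point fixed in between. Messages under (R2) lengthen each round by a factor of at most $KL^{d+2}$. Rule (R1) applies at the same times for all holders, so it adds at most $KL^5\Lambda$ rounds in total. ∎

### C. Distributed Implementation

A holder needs only its own coordinates of the announced point, and its rule does not involve $n$, $m$ or $A$. Every posted inequality involves the same agents as the function it comes from. Thus (5) is compatible with the network in the sense of [1] whenever (1) is.

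The coordinator has no private information. On a connected graph, each agent can reproduce its decisions if the messages are flooded. Each round then takes as many hops as the diameter, and the relayed traffic is not included in our bit count.

*Remark* 5.3 (Faulty coordination). Feasibility never uses the optimality of the proposals. Any rule that picks feasible points of (5), even an adversarial one, keeps every $\bar x_t$ feasible for (1). •

## VI. Limits of Coordination

Here we show that no protocol does better. The bound restricts only the total number of bits and the final point, and it lets that point violate the inequalities slightly.

**Theorem 6.1** (Lower bound). *Let $d\ge3$, and let $T,Q\ge1$ satisfy*

$$TQ^{2/(d-2)}\le\frac1{KL^6\rho}\tag{6}$$

*for a sufficiently large $K$. There is a family of instances satisfying (A1)–(A3), with common public data and at most three variables per equation, on which the following is impossible: a protocol uses $T$ rounds and at most $Qm$ bits from the constraint holders, and on every instance, with probability at least $1/2$, outputs $x\in\mathcal P$ with*

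$$f(x)\le f^*+\varepsilon n,\qquad g_k(x_{\mathcal U_k})\le\delta\quad\text{for all }k.\tag{7}$$

*If $L^6$ in (6) is replaced by $\exp(KL/\ln L)$, the instances can be chosen with $n\le\delta^{-K}$.*

The instances route one unit of mass along a hidden path through $S$ permutations. Each value of each permutation is shared among many private constraints. Two different values have almost no constraints in common, so errors accumulate slowly along the path.

### A. Sharing a Bit

**Lemma 6.2** (Robust sharing). *For $\nu\ge100$, there are nonempty sets $E_0,E_1\subset\{0,1\}^\nu$ at Hamming distance at least $\nu/10$ such that any fewer than $\nu/10$ coordinates of a uniform element of either set are uniformly distributed.*

*Proof.* Let $V\subset\mathbb F_2^\nu$ be spanned by $\lfloor\nu/2\rfloor$ independent uniform vectors, and let $e$ be another such vector. A fixed nonzero vector lies in $V^\perp$ with probability $2^{-\lfloor\nu/2\rfloor}$. A fixed vector lies in $V+e$ with probability at most $2^{-\nu/2}$.

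At most $2^{0.47\nu}$ vectors have weight below $\nu/10$. So for some choice, none of them lies in $V+e$ or in $V^\perp\setminus\{0\}$. Take $E_0=V$ and $E_1=V+e$. ∎

To *share* a bit $v$, replace it by a uniform element of $E_v$, and repeat this independently on each resulting bit, to depth $\kappa$. This yields $w=\nu^\kappa$ *shares*. Put $\Delta=(\nu/10)^\kappa$.

The joint law of any fewer than $\Delta$ shares does not depend on $v$. This follows by induction on $\kappa$. Fewer than $\nu/10$ subtrees contain $(\nu/10)^{\kappa-1}$ or more of these shares, and the bits at their roots are uniform. The shares in each other subtree are independent of the bit at its root.

We use one of two parameter choices:

- For the first claim of Theorem 6.1, take $\kappa=1$ and $\nu=\lceil10d/\rho\rceil$.
- For the second, take $\nu=\lceil40L\rceil$ and the least $\kappa$ with $\Delta\ge d/\rho$. Then $\kappa\le KL/\ln L$.

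In both cases $\Delta\ge d/\rho$ and $w\le\delta^{-K}$.

### B. Hard Instances

*Parameters.* For large constants $K_2$ and $K_3$, set

$$\beta=\lceil K_2L\rceil,\quad \Gamma=10^\kappa\beta^2,\quad S=100T,\quad H=\big\lceil(K_3Q\Gamma)^{1/(d-2)}\big\rceil,\quad h=\frac1{2dH}.$$

Let $R=2\beta^2w=2\Gamma\Delta$, let $q\in[R,2R]$ be prime, and put $P=H^{d-2}q$ and $\bar n=SP\beta w$.

Since $h^{-2}\le KQ^{2/(d-2)}\Gamma^2$, the hypothesis of the theorem gives, for either parameter choice,

$$320\,\rho\,\Gamma S\le h^2.\tag{8}$$

It follows that $dS\le h^2\Delta$ and $S,H\le1/\rho<q$. Hence $\bar n\le\delta^{-K}\beta^3$, with an exponent independent of $K_2$ and $K_3$. We can therefore fix $K_2$ so that $\beta\ge c_0\log_2\bar n$. In particular, $P\le2^\beta$.

*Items and checkers.* Each stage $s=1,\dots,S$ has $P$ *items* $a=(\mathbf k,k_0)\in\{0,\dots,H-1\}^{d-2}\times\mathbb F_q$. It also has $Rq$ *checkers*, indexed by $\{1,\dots,R\}\times\mathbb F_q$. For $j=1,\dots,R$, item $a$ *visits* the checker

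$$(j,\ k_0+k_1j+\dots+k_{d-2}j^{d-2}).$$

Each checker is visited by exactly one item for each $\mathbf k$. Two distinct items have at most $d-2$ checkers in common, because their polynomials differ.

Item $a$ has two *labels* $\zeta_{a,v}=h(2\mathbf k+ve_1)\in[0,1/d]^{d-2}$, for $v\in\{0,1\}$. They are exactly $h$ apart. At any checker, distinct labels of the visiting items are at distance between $h$ and $1$.

*Hidden data.* Draw independent uniform permutations $\pi_1,\dots,\pi_S$ of the items. Fix $a_1$ and define the *path* by $a_{s+1}=\pi_s(a_s)$.

Independently for each $(s,a)$, write $\pi_s(a)$ with $\beta$ bits and share each bit. Then replace each share by a uniform pair of $\beta$-bit strings whose inner product modulo 2 equals that share. This defines a tree with $R$ leaf bits. Leaf $j$ is given to the checker with first index $j$ that $a$ visits. There are $\bar n$ shares in all.

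*Public equations.* Every inner node of such a tree has a public set of possible configurations:

- at the root, the items $a'$;
- at a sharing node, the set $E_0\cup E_1$;
- at a share, the pairs of $\beta$-bit strings.

A configuration determines the bits of the node's children and, except at the root, the node's own bit. Introduce one nonnegative variable, called a mass, for each configuration of each node. Require that the total mass giving a bit the value $v$ be the same at a node and at its parent, for $v=0,1$.

Write $F_s(a,a')$ for the root masses and $\lambda_{s,a,j}(v)$ for the total mass giving leaf $j$ the value $v$. With a further variable $\tau\in[0,1]$, require

$$p_1(a)=\tau\,\mathbb 1[a=a_1],\qquad p_s(a)=\sum_{a'}F_s(a,a'),\qquad p_{s+1}(a')=\sum_aF_s(a,a').$$

Then $\lambda_{s,a,j}(0)+\lambda_{s,a,j}(1)=p_s(a)$ and $\sum_ap_s(a)=\tau$.

Put $\vartheta=\rho^\alpha/4$. A checker $c$ of stage $s$ with first index $j$ has its own $d$ variables,

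$$\mu_c=\sum\lambda_{s,a,j}(v),\quad \xi_c=\sum\lambda_{s,a,j}(v)\zeta_{a,v},\quad t_c=2\vartheta\sum\lambda_{s,a,j}(v)\|\zeta_{a,v}\|^2+2\sigma(1-\tau).$$

Here the sums run over the visiting items $a$ and over $v\in\{0,1\}$.

Treat $1-\tau$ as a variable. Each equation then compares sums of nonnegative terms whose value is at most one. Introducing partial sums as further variables in $[0,1]$ leaves at most three variables per equation.

Finally, add copies of $\tau$ until they make up half of all variables. Give each copy the cost $-x_i$, and give every other variable the cost zero. Thus $f=-\tau n/2$. For the second parameter choice, $2^\nu$ and $4^\beta$ are at most $\delta^{-K}$, and hence so is $n$.

*Private constraints.* At checker $c$, call $\zeta_{a,v}$ *true* if $v$ is the leaf bit received from $a$, and *false* otherwise. Define

$$\psi_c(\mu,\xi)=\max_{\zeta\text{ false}}\big\{(h^2-\|\zeta\|^2)\mu+2\langle\zeta,\xi\rangle\big\},\qquad g_c(\mu,\xi,t)=\vartheta\,\psi_c^\rho(\mu,\xi)-\frac t2 .$$

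There are $m=SRq$ constraints. The function $\psi_c$ is convex and 2-Lipschitz. By (F1), $g_c$ is convex and 1-Lipschitz, and its gradient varies by at most

$$\vartheta\min\{4,\|z-z'\|/\rho\}\le\|z-z'\|^\alpha .$$

At the point with $\tau=0$ all masses vanish, and $g_c\le-\sigma$. So (A1)–(A3) hold for arbitrary values of the leaf bits.

**Lemma 6.3** (Solutions reveal the path). *If $x\in\mathcal P$ satisfies (7), then $p_s(a_s)>\tau/2$ for $s=1,\dots,S+1$.*

*Proof.* First put unit mass on the path and on the configurations actually drawn in its trees. An unvisited checker then has all its variables equal to zero, so $g_c\le0$. A visited checker has $(\mu_c,\xi_c,t_c)=(1,\zeta',2\vartheta\|\zeta'\|^2)$ for a true label $\zeta'$. Since false labels are at least $h$ from $\zeta'$, we get $\psi_c\le\|\zeta'\|^2$ and again $g_c\le0$. Thus $f^*=-n/2$, and (7) forces $\tau\ge1-2\varepsilon\ge1/2$.

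Now let $x$ satisfy (7), and fix $s$. Let $e_j$ be the mass on the wrong value of leaf $j$ in the tree of $(s,a_s)$. Let $c$ be the checker that receives this leaf, and let $\zeta$ be the false label of $a_s$ there. Using $g_c\le\delta$, (F1) and $\delta/\vartheta=4\rho$, we get

$$\sum_{a,v}\lambda_{s,a,j}(v)\big(h^2-\|\zeta-\zeta_{a,v}\|^2\big)\le2\rho+\frac{\sigma(1-\tau)+\delta}{\vartheta}\le14\rho .$$

The false label of $a_s$ contributes $h^2e_j$ to the left side, and its true label contributes zero. Any other visiting item $a$ contributes at least $-p_s(a)$. Put $m_s=\tau-p_s(a_s)$ and sum over $j$. Each other item is counted at most $d$ times, so

$$h^2\sum_je_j\le14\rho R+d\,m_s .$$

At a sharing node, every configuration with the wrong own bit has at least $\nu/10$ wrong children. At a share or at the root, an error requires at least one wrong child. Summing these inequalities up the tree gives

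$$\sum_{a'\ne a_{s+1}}F_s(a_s,a')\le\frac1\Delta\sum_je_j .$$

Since $dS\le h^2\Delta$ and $R=2\Gamma\Delta$, it follows that

$$m_{s+1}\le\Big(1+\frac1S\Big)m_s+\frac{28\rho\Gamma}{h^2}.$$

We have $m_1=0$, so (8) yields $m_s\le28\exp(1)/320<1/4\le\tau/2$ for all $s\le S+1$. ∎

### C. Finding the Path

**Lemma 6.4** (Few batches do not suffice). *An algorithm that reads at most $\Delta SP/100$ shares, in at most $S/50$ batches, outputs the path with probability at most $1/10$.*

*Proof.* We may assume that the algorithm is deterministic, and we give it extra information. To *open* an item $(s,a)$ is to reveal $\pi_s(a)$ and all its shares. Once a batch is named, we open every item for which at least $\Delta$ shares have been requested so far. If this accounts for at least half the items of a stage, we open the whole stage. At most $SP/50$ items are ever opened.

The *frontier* is the first stage $s$ whose path item $(s,a_s)$ is unopened, or $S+1$ if there is none. In each batch we open items in decreasing order of stage, and within its stage the frontier item is opened first. The remaining requests are answered at the end of the batch. With this order, the frontier moves at most once per batch.

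Fewer than $\Delta$ shares of an unopened item have been seen, and their law does not depend on its value. So at every moment, given everything revealed, the permutations are uniform among those that agree with the opened values.

Suppose the frontier item, at stage $s$, is about to be opened. Call $a'$ *free* if it is not the value of an opened item of stage $s$. There are more than $P/2$ free values, and $a_{s+1}$ is uniform among them.

The *run* of $a'$ is the sequence $(s+1,a'),(s+2,\pi_{s+1}(a')),\dots$, continued as long as its items are open. The frontier advances by one plus the length of the run of $a_{s+1}$. Its conditional expected advance is therefore at most $1+2Y/P$, where $Y$ is the total length of the runs of the free values.

No opened item is counted in $Y$ at two different moves. Indeed, later moves use runs starting at stages $s+2$ or beyond. An item counted now is linked by opened values all the way back to stage $s+1$, so none of its ancestors at those stages, nor the item itself, can be free.

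The expected total advance is thus at most $S/50+(2/P)(SP/50)=0.06S$. By Markov's inequality, the frontier reaches $S+1$ with probability at most $0.06$. Otherwise, the next item on the path is still uniform among more than $P/2$ values, and it is guessed with probability at most $2/P\le0.04$. ∎

*Proof of Theorem 6.1.* Suppose such a protocol exists. Fix its randomness so that it succeeds with probability at least $1/2$ on the random instance above.

Give one party the first string of every pair, and give the other party the second. The leaves held by a checker all have the same index $j$, so each $g_c$ is known to one of the parties. The costs are the same in all instances. The two parties can therefore simulate the protocol with $2T=S/50$ messages.

Tag each transmitted bit with the identity of its holder, which takes at most $3\beta$ bits, and mark the end of each message. The total length is at most $C=7\beta Qm$. Since $m=2\beta\bar n/H^{d-2}$ and $H^{d-2}\ge K_3Q\Gamma$, we have $C\le2\beta\bar n$ for $K_3\ge7$.

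Theorem 2.1 now gives an algorithm that uses at most $S/50$ batches. The number of shares it reads is at most

$$8c_0Qm=\frac{16c_0Q\Gamma}{H^{d-2}}\,\Delta SP\le\frac{\Delta SP}{100},$$

provided $K_3\ge1600c_0$. The protocol's output is a function of its transcript. By Lemma 6.3, the algorithm recovers the path with probability at least $1/2-1/10$. This contradicts Lemma 6.4. ∎

*Proof of the lower bounds in Theorem 3.1.* Part (ii) is the negation of (6). For (iii), substitute $Q=BT$ and solve for $T$. ∎

*Remark* 6.5 (Message-passing algorithms). In the hard instances the sets $\mathcal U_k$ are disjoint, and the path is read from variables outside them. Theorem 6.1 therefore also covers synchronous distributed algorithms in which all agents of $\mathcal U_k$ know $g_k$ and each agent outputs its own component. In that case, the bits counted are those leaving the sets $\mathcal U_k$. •

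## VII. Conclusions

We have determined, up to logarithmic factors, the tradeoff between rounds and disclosed bits for convex programs on the unit box with public equations, a known Slater point and private Lipschitz inequalities of fixed arity. Pairwise constraints admit polylogarithmic coordination. With three or more variables per constraint, rounds or bits must grow polynomially for every protocol, even when the constraints are smooth. Keeping all iterates feasible costs only logarithmic factors more than meeting each constraint to tolerance $\sigma\varepsilon$ at the end.

Our algorithm relies on a coordinator, and its constants and logarithmic factors grow exponentially with $d$. The optimal dependence on $d$ remains open, as does the tradeoff when relayed traffic is also counted.
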